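# Optimal Distributed Storage over Cayley Networks with a Field of Constant Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—A file of $M$ symbols is stored in a network whose $n$ nodes hold $\alpha$ symbols each. Lu, Guang and Fu showed that on a unidirectional ring a binary code lets every user meet the cut-set bound on reconstructing bandwidth. We prove that a bounded field suffices on every Cayley network. There is an absolute constant $q_0$ such that, for every prime power $q\ge q_0$, every strongly connected Cayley network and all $M\le n\alpha$, some linear scheme over $\mathbb F_q$ meets the bound for all users. The underlying coding theorem says that for every subset $S$ of every finite group, some linear code over $\mathbb F_q$ has all left translates of $S$ as information sets. We also prove a version without symmetry, under two sparsity conditions. The proofs are probabilistic and give neither a practical value of $q_0$ nor an efficient algorithm.

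## I. Introduction

Coding reduces the traffic needed to maintain a distributed storage system [1]. When the nodes communicate through a network, the cost of reading the file also depends on where the symbols lie. Placement problems of this kind were studied by Naor and Roth [2] and by Jiang and Bruck [3]. Recent work asks when uncoded placement gives the smallest latency [4], [5].

Lu, Guang and Fu [6] found the minimum reconstructing bandwidth on a unidirectional ring. They called a scheme attaining it for all users an *optimal reconstructing distributed storage scheme* (ORDSS). MDS codes give such schemes over large fields, and the point of their Euclidean division construction is that $\mathbb F_2$ suffices. It uses matrices in which any $M$ cyclically consecutive columns are independent. Hollmann and Tolhuizen [7] had earlier constructed such matrices to correct bursts of erasures.

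On other networks the symbols nearest to a user do not form an interval, and one needs a code with a prescribed family of information sets. Gonen, Haviv, Langberg and Sprintson [8] bound the field size in terms of the strong chromatic number of the family, which is at least $M$. Choosing columns greedily, as in [9], works when $q$ is at least the largest number of sets through one position. On a Cayley network this gives the sufficient condition $q\ge\lceil M/\alpha\rceil$. We know of no earlier bound independent of $M$ for arbitrary translates, even in cyclic groups.

This paper shows that one fixed field serves all groups and all shapes. The result covers rings, tori of every dimension, circulants, hypercubes and Cayley expanders. The constant does not depend on the size or degree of the network, or on $\alpha$ or $M$.

The proof combines Whitney's broken circuit expansion [10], the Lovász local lemma [11], and the polymer method [12], [13], which Sokal [14] applied to chromatic polynomials. The group-theoretic step uses the averaging argument of Coulhon and Saloff-Coste [15]; related structure theorems are due to DeVos and Mohar [16]. A direct use of the local lemma pays for every pair of overlapping sets. Our main step shows that the interaction between determinants decays exponentially in the number of positions in which their sets differ.

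Section II gives examples. Section III describes the model and states the results. Section IV proves that the codes exist, and Section V concludes.

## II. A Motivating Example

Consider the $3\times3$ torus with $\alpha=1$ and $M=5$. Node $(i,j)$ is adjacent to the four other nodes in its row and column. Its user must receive five symbols, and at least four symbols must first enter the node. So the bandwidth is at least 9.

Store $c_{ij}=x_i+y_j$ at node $(i,j)$, where the file is $(x_1,x_2,x_3,y_1,y_2)\in\mathbb F_2^5$ and $y_3=0$. Since $c_{i'j'}=c_{i'j}+c_{ij'}+c_{ij}$, one row and one column determine the file. Every user therefore has bandwidth 9, although no binary $[9,5]$ MDS code exists.

No fixed field serves all networks. Subdivide each edge of the complete graph $K_s$, and take $\alpha=1$, $M=3$. A user at a subdividing node meets the cut-set bound only if that node and its two neighbors determine the file. In a linear scheme the $s$ original nodes must then hold pairwise non-proportional vectors of $\mathbb F_q^3$, so $q^2+q+1\ge s$.

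Nor is it enough that each position lies in at most $M$ of the prescribed sets. Take $M-2$ common positions together with each pair from $s$ further positions, where $\binom s2\le M$. Modulo the common columns, the other $s$ columns must be distinct points of a projective line. Hence $q\ge s-1$, which can be about $\sqrt{2M}$. The proof must therefore control sets that nearly coincide.

## III. Basic Model and Some Bounds

### A. Basic Model

A network is a strongly connected digraph on $n$ nodes; an undirected link is a pair of opposite arcs. The file is a vector in $\mathbb F_q^M$, where $1\le M\le n\alpha$. Each node stores $\alpha$ symbols and has a link to its own user. Nodes may process what they relay, and the number of symbols sent on each link is fixed in advance. The *reconstructing bandwidth* of a user is the total number of symbols sent, on all links, to deliver the file to that user.

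A *Cayley network* has a finite group $H$ as its node set, with arcs $h\to hs$ for $s$ in a generating set. Left multiplications are automorphisms of this network.

Let $P$ be the set of storage positions. A linear scheme is given by an $M\times P$ generator matrix $G$ of rank $M$. An $M$-subset of $P$ is an *information set* if its columns are independent. For a family $\mathcal F$ of $M$-subsets, let $Z(\mathcal F)$ be the fraction of $M$-dimensional codes in $\mathbb F_q^P$ for which every member is an information set. Passing to dual codes shows that $Z(\mathcal F)$ is unchanged when all members are complemented. We use the metric and balls
$$d(S,S')=|S\setminus S'|,\qquad \operatorname{Ball}(S,t)=\{S'\in\mathcal F:d(S,S')\le t\}.$$

### B. Bounds on Reconstructing Bandwidth and Field Size

Let $n_r(v)$ be the number of nodes whose distance to $v$ is less than $r$.

**Theorem 1.** *In any scheme, linear or not, the user at $v$ has reconstructing bandwidth at least*
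$$\sum_{r\ge0}\max\{M-\alpha n_r(v),0\}.\tag{1}$$
*There is an absolute constant $q_0$ such that, for every prime power $q\ge q_0$, a linear scheme over $\mathbb F_q$ attains (1) for all users in each of the following cases:*

*(a) the network is a Cayley network;*

*(b) the network is vertex-transitive and $M=\alpha n_r(v)$ for some $r$.*

On a unidirectional ring, (1) is the bound of [6], and we keep the name ORDSS for schemes attaining it for all users. Theorem 1 rests on the following result, proved in Section IV.

**Theorem 2.** *There is an absolute constant $q_0$ with the following property. Let a finite group $H$ act on a finite set $P$, let $S\subseteq P$, and let $\mathcal F=\{hS:h\in H\}$ have $m$ members. Suppose that every orbit of $H$ on $P$ has at least $m$ elements, as holds for every free action. Then for every prime power $q\ge q_0$,*
$$Z(\mathcal F)\ge e^{1/2-m}>0.$$

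*Proof of Theorem 1.* Fix $r$, and consider the user together with the nodes at distance less than $r$ to $v$. The file is determined by the $\alpha n_r(v)$ symbols stored in this set and the symbols entering it. So at least $M-\alpha n_r(v)$ symbols enter. For $r=0$ they use the user's link. For $r\ge1$ they use arcs from distance $r$ to distance $r-1$. These sets of links are disjoint, which gives (1).

Suppose that some choice of $M$ positions nearest to $v$ is an information set. Forward these symbols along shortest paths. Exactly $\max\{M-\alpha n_r(v),0\}$ of them start at distance at least $r$, so the cost is (1).

In case (a), $H$ acts freely on $P=H\times\{1,\dots,\alpha\}$. Let $S$ consist of $M$ positions nearest to the identity, with ties broken arbitrarily. Then $hS$ is a set of positions nearest to $h$, and Theorem 2 applies. In case (b), use the automorphism group. Its orbits on positions have size $n$, and the nearest sets form one orbit with at most $n$ members. ∎

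Take $P=H$ in Theorem 2, and let $S$ be the complement of an erasure pattern. It follows that all left translates of *any* pattern can be corrected over $\mathbb F_q$, $q\ge q_0$, with redundancy equal to the size of the pattern.

The same method gives a result without symmetry.

**Theorem 3.** *For every $L\ge1$ there is a constant $q(L)$ with the following property. Let $\mathcal F$ be a family of $M$-subsets of $P$. Suppose that each position lies in at most $LM$ members, and that each member has at most $Lt$ other members within distance $t$, for all $0<t\le M/2$. Then $Z(\mathcal F)>0$ for every prime power $q\ge q(L)$.*

The last example of Section II shows that the second assumption cannot be dropped.

## IV. Construction of ORDSSes

The construction is probabilistic. Its main step says that well separated blocks of constraints can be met together almost as often as if they were independent.

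**Theorem 4.** *For all $L\ge1$ and $\eta>0$ there is $q_1$ such that the following holds for prime powers $q\ge q_1$. Let a family $\mathcal F$ of $M$-subsets of $P$ be partitioned into $b\ge1$ nonempty blocks. Suppose that there are a set $A\subseteq P$ with $|A|\le M$, an integer $a\ge1$ and a real number $0<t_0\le a/1000$ such that:*

*(i) $|S\setminus A|=a$ for all $S\in\mathcal F$, and each position lies in $S\triangle A$ for at most $La$ members $S$;*

*(ii) distances are at most $2t_0$ within a block and greater than $t_0$ between blocks;*

*(iii) $|\operatorname{Ball}(S,t)|\le Lt$ for all $S\in\mathcal F$ and $t_0<t\le a/2$;*

*(iv) $Z(\mathcal B)\ge e^{-|\mathcal B|}$ for every block $\mathcal B$.*

*Then $Z(\mathcal F)\ge e^{-\eta b}\prod_{\mathcal B}Z(\mathcal B)$.*

We deduce Theorems 2 and 3 in Subsection A, and prove Theorem 4 in Subsections B–D. Two standard facts are used.

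- **Rank bound.** A uniform $r\times s$ matrix fails to have maximal rank with probability at most $q^{-|r-s|}/(q-1)$.
- **Local lemma** [11]. Suppose each of $N$ events has probability at most $p$ and is mutually independent of all but at most $d\ge1$ of the others. If $4pd\le1$, then none of them occurs with probability at least $(1-2p)^N$.

### A. Decomposing a Family of Translates

In the setting of Theorem 2, let $\kappa=|H|/m$ be the order of the stabilizer of $S$. The assumption says that every position has a stabilizer of order at most $\kappa$. Put
$$\ell(h)=d(hS,S),\qquad N_t=\{h:\ell(h)\le t\},\qquad \beta(t)=|N_t|/\kappa=|\operatorname{Ball}(S,t)|.$$
The function $\ell$ is subadditive, and $\ell(h^{-1})=\ell(h)$.

**Lemma 5.** *If $t>0$ and $\beta(t)>24t$, then some set $A'$ invariant under the subgroup $J=\langle N_t\rangle$ satisfies $|S\triangle A'|\le2t$.*

*Proof.* For each $J$-orbit $O$, let $E_O$ be the smaller of $S\cap O$ and $O\setminus S$. Then $\ell(h)=\sum_O|hE_O\setminus E_O|$ for $h\in J$.

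For $N\subseteq J$, the average of $|hE_O\cap E_O|$ over $h\in N$ is at most $\kappa|E_O|^2/|N|$. For $N=J$ it equals $|E_O|^2/|O|$. Hence the average of $|hE_O\setminus E_O|$ is at least $|E_O|/2$ whenever $|N|\ge2\kappa|E_O|$ or $N=J$.

The product set $N_t^{3r}$ is either $J$ or has at least $r|N_t|$ elements. Indeed, if it is not $J$, take a geodesic $1=h_0,\dots,h_{3r}$ for the generators $N_t$. The sets $h_{3i}N_t$, $0\le i<r$, are disjoint subsets of $N_t^{3r}$.

Suppose that $|N_t|<2\kappa|E_O|$ for some $O$, and take $r=\lceil2\kappa|E_O|/|N_t|\rceil\le4|E_O|/\beta(t)$. Averaging over $N_t^{3r}$ gives $|E_O|/2\le3rt$, so $\beta(t)\le24t$, a contradiction. We may therefore average over $N_t$ for all orbits at once, which gives $\sum_O|E_O|\le2t$. Let $A'$ be the union of the orbits for which $E_O=O\setminus S$. ∎

*Proof of Theorem 2.* Let $q_0\ge4$ be large enough for Theorem 4 with $L=2000$ and $\eta=1/4$. We use induction on $m$. For $m=1$, the rank bound gives $Z(\mathcal F)\ge1-1/(q-1)\ge e^{-1/2}$.

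Let $m>1$, and choose an $H$-invariant set $A$ minimizing $|S\triangle A|$. After complementing if necessary, $a=|S\setminus A|\ge|A\setminus S|$. Thus $a\ge1$ and $|A|\le|S|$.

By double counting, a position in an orbit $O$ lies in $S'\triangle A$ for exactly $m|(S\triangle A)\cap O|/|O|$ members $S'$. This is at most $a$, since $O$ lies inside $A$ or outside $A$. So (i) holds. A member within distance $a/2$ of $S$ contains at least $a/2$ positions of $S\setminus A$, and hence $\beta(a/2)\le2a$.

Let $t_0$ be the largest $t\in(0,a/2]$ with $\beta(t)\ge Lt$. It exists because $\beta$ is nondecreasing and $\beta(1/L)\ge1$. Then (iii) holds, and $t_0\le2a/L=a/1000$.

Lemma 5 gives a set $A'$ invariant under $J=\langle N_{t_0}\rangle$ with $|S\triangle A'|\le2t_0<a$. By the choice of $A$, we have $J\ne H$. Since $J$ contains the stabilizer of $S$, the families $\{hjS:j\in J\}$ partition $\mathcal F$ into $b=[H:J]\ge2$ blocks. Distances between blocks exceed $t_0$ by the definition of $J$. Distances within a block are at most $2t_0$, because $|jS\triangle S|\le2|S\triangle A'|$. This proves (ii).

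The pair $(J,S)$ inherits the stabilizer condition. By induction and symmetry, every block has $Z(\mathcal B)\ge e^{1/2-m/b}$, which gives (iv). Theorem 4 now yields
$$Z(\mathcal F)\ge e^{-b/4+b/2-m}\ge e^{1/2-m}.\qquad∎$$

*Proof of Theorem 3.* Apply Theorem 4 with singleton blocks, $A=\emptyset$, $a=M$, $t_0=1/1000$, and $L+1000$ in place of $L$. ∎

### B. Broken Circuits

Let $V_S$, $S\in\mathcal X$, be $\tau$-dimensional subspaces of a coordinate space over $\mathbb F_q$, with linear maps $g_S:V_S\to\mathbb F_q^\tau$. Let $\Omega$ contain one element $(S,w)$ for each $S$ and each line of $V_S$, where $w$ spans the line. To this element attach the equation $Xw=g_S(w)$ in an unknown matrix $X$ with $\tau$ rows. Fix a linear order on $\Omega$.

A *circuit* is a minimal subset $K\subseteq\Omega$ whose vectors are dependent. Its *members* are the indices $S$ occurring in it. We say that $K$ *obstructs* $I\subseteq\Omega$ if $K\subseteq I$, or if the equations of $K$ are consistent and $K\setminus\{\min K\}\subseteq I$. The next lemma is an affine form of Whitney's theorem [10].

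**Lemma 6.** *For every $X$,*
$$\mathbf 1[X\text{ satisfies no equation}]=\sum_{I\text{ unobstructed}}(-1)^{|I|}\,\mathbf 1[X\text{ satisfies all equations of }I].$$
*For uniform $X$, each event on the right has probability $q^{-\tau|I|}$.*

*Proof.* Let $\Omega_X$ be the set of elements whose equations hold. If it is empty, both sides equal 1. Otherwise, every circuit obstructing a subset of $\Omega_X$ lies in $\Omega_X$, and every circuit in $\Omega_X$ is consistent. So we are summing over the subsets of $\Omega_X$ that contain no $K\setminus\{\min K\}$ with $K\subseteq\Omega_X$. Adding or removing $\min\Omega_X$ cancels these subsets in pairs. Finally, an unobstructed set has independent vectors. ∎

Let $\mathbb P_*$ and $\mathbb E_*$ refer to a random set $I$ that contains each element independently with probability $1/(q^\tau+1)$. Since $|\Omega|\le|\mathcal X|q^\tau$, every $I_0\subseteq\Omega$ satisfies
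$$q^{-\tau|I_0|}\le e^{|\mathcal X|}\,\mathbb P_*(I=I_0).\tag{2}$$

**Lemma 7.** *Fix a subspace $W$ and $r>0$. Consider the event that some $J\subseteq I$ has both of the following properties: a combination of its vectors with all coefficients nonzero lies in $W$, and the spaces $V_S$ occurring in $J$ span at least $r$ dimensions modulo $W$. This event has $\mathbb P_*$-probability at most $e^{|\mathcal X|}q^{-r}$.*

*Proof.* Ordering such a set of size $j$ and scaling its vectors gives a tuple $(S_i,u_i)_{i\le j}$ with $u_i\in V_{S_i}$ and $\sum u_i\in W$. The tuple determines $J$. For fixed $S_1,\dots,S_j$ satisfying the dimension condition, there are at most $q^{\tau j-r}$ such tuples. The union bound gives $\sum_j|\mathcal X|^jq^{-r}/j!$. ∎

### C. Fixing Most of the Generator Matrix

Assume from now on the hypotheses of Theorem 4, and put $m=|\mathcal F|$. The positive constants $C,c$ depend only on $L$ and may change from line to line. The symbol $o(1)$ denotes a quantity tending to zero as $q\to\infty$, uniformly for fixed $L$. By (ii) and (iii), the largest block size $\Delta$ satisfies $\Delta\le2Lt_0\le La$.

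Choose a uniform $M\times P$ matrix $G$, and let $\mathcal A$ be the event that its columns in $A$ are independent. Let $z(\mathcal X)$ be the probability, given $\mathcal A$, that all members of $\mathcal X$ are information sets.

**Lemma 8.** *We have $Z(\mathcal F)\ge(1-o(1))z(\mathcal F)$, and $z(\mathcal B)\ge(1-o(1))Z(\mathcal B)$ for every block.*

*Proof.* The first claim follows from $\Pr(\mathcal A)=1-o(1)$.

Let $\mathcal G$ be the event that all members of $\mathcal B$ are information sets. By the rank bound, $\Pr(\mathcal G)=(1-o(1))Z(\mathcal B)$. Expand its indicator by Lemma 6, with $X=G$, $V_S=\mathbb F_q^S$ and $g_S=0$. If the span of $I$ meets $\mathbb F_q^A$ trivially, the term of $I$ is independent of $\mathcal A$. For the other terms use (2) and Lemma 7, with $W=\mathbb F_q^A$ and $r=a$. This gives
$$|\Pr(\mathcal G\cap\mathcal A)-\Pr(\mathcal G)\Pr(\mathcal A)|\le e^{2La}q^{-a}.$$
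The right side is $o(1)Z(\mathcal B)$, since $Z(\mathcal B)\ge e^{-La}$. ∎

Given $\mathcal A$, row operations let us take the columns in $A$ to be distinct unit vectors. Label the rows accordingly by $A\cup E$, where $|E|=M-|A|$. The remaining columns form a uniform matrix $Y$. Put
$$T_S=S\setminus A,\qquad R_S=(A\setminus S)\cup E.$$
Then $S$ is an information set exactly when the $a\times a$ matrix $Y[R_S,T_S]$ is nonsingular. Also
$$d(S,S')=|T_{S'}\setminus T_S|+|R_S\setminus R_{S'}|.$$

The *overlap graph* joins $S$ and $S'$ when $T_S\cap T_{S'}\ne\emptyset$. Its degree is at most $La^2$. If $a<200$, the local lemma therefore gives $z(\mathcal F)\ge(1-2/(q-1))^m\ge e^{-o(1)b}$, and Theorem 4 follows. So assume $a\ge200$, and set
$$\sigma=\lfloor a/100\rfloor,\qquad\tau=2\sigma.$$

Write $Y=Y_0+UX$, where the three matrices are independent and uniform, and the columns of $U$ are indexed by a new set $D$ of size $\tau$. We shall fix $\Phi=[Y_0\mid U]$ and leave $X$ random. Write $z_\Phi$ for the probability $z$ conditioned on $\Phi$. Define
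$$\widetilde V_S=\ker\Phi[R_S,T_S\cup D],\qquad\mathcal N(S)=\{S':|T_S\cap T_{S'}|\ge\sigma\},$$
with vectors extended by zero to all columns of $\Phi$. By (i), $|\mathcal N(S)|\le Ca$.

Call $\Phi$ *regular* if the following hold for all $S\in\mathcal F$, all $S'\in\mathcal N(S)$ and all blocks $\mathcal B$.

- **(R1)** Let $\mathcal X\subseteq\mathcal N(S)$, and suppose that $T=\bigcup_{S''\in\mathcal X}T_{S''}$ has size at most $2a$. Whenever $E\subseteq R\subseteq R_S\cup R_{S'}$ and $T'\subseteq T$, the matrix $\Phi[R,T'\cup D]$ has maximal rank if its side lengths differ by at least $\sigma$.
- **(R2)** No two linearly independent vectors $v\in\widetilde V_S$ and $v'\in\widetilde V_{S'}$ agree on $3\tau$ positions of $T_S\cap T_{S'}$.
- **(R3)** $z_\Phi(\mathcal B)\ge(1-1/q)z(\mathcal B)$.

**Lemma 9.** *The matrix $\Phi$ is regular with probability at least $e^{-o(1)b}$.*

*Proof.* For fixed $S$, condition (R1) concerns at most $C^a$ submatrices. It therefore fails with probability at most $C^aq^{-\sigma}$.

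For (R2), fix $S'$ and the $3\tau$ positions. There are at most $q^{2(a+\tau)-3\tau}$ candidate pairs. An independent pair lies in the two kernels with probability $q^{-2a}$. So (R2) fails at $S$ with probability at most $C^aq^{-\tau}$.

For (R3), let $f(Y)$ indicate that all members of $\mathcal B$ are information sets, and expand $f$ in additive characters indexed by matrices $\Lambda$. Averaging over $X$ keeps exactly the characters with $U^{\mathsf T}\Lambda=0$. Parseval's identity gives
$$\operatorname{Var}z_\Phi(\mathcal B)=\sum_{\Lambda\ne0}|\hat f(\Lambda)|^2\Pr(U^{\mathsf T}\Lambda=0)\le q^{-\tau}z(\mathcal B).$$
By Chebyshev's inequality and Lemma 8, (R3) fails with probability at most $q^{2-\tau}/z(\mathcal B)\le C^aq^{-\sigma}$.

These $m+b$ failure events, one for each member and each block, share the entries $\Phi[E,D]$. They are invariant under invertible row operations within $E$ and column operations within $D$. Hence their conditional probabilities are the same for all values of $\Phi[E,D]$ of maximal rank. Such values have total probability $1-o(1)$, so conditioning on one of them at most doubles our bounds.

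After this conditioning, each event depends only on independent entries attached to the positions in $S''\triangle A$, for $S''$ in $\mathcal N(S)$ or in $\mathcal B$. Here entries of $Y_0$ are attached to their column, and entries of $U$ to their row. By (i), the dependency degree is at most $Ca^4$. Apply the local lemma with $p=(Cq^{-1/200})^a$, and use $m\le Lab$. ∎

Fix a regular $\Phi$, and let $V_S$ be the projection of $\widetilde V_S$ that forgets the coordinates in $D$. A vertical bar denotes restriction to a set of coordinates.

**Lemma 10.** *The following hold.*

*(a) The projection is injective and $\dim V_S=\tau$. A nonzero vector of $V_S$ has fewer than $2\tau$ zeros on $T_S$.*

*(b) If $Q\subseteq T_S$, then $\dim V_S|_Q\ge\min\{|Q|,\sigma\}$.*

*(c) If $Q\subseteq T_S\cap T_{S'}$ and $|Q|\ge3\tau$, then $\dim(V_S+V_{S'})|_Q\ge\tau+\min\{d(S,S'),\sigma\}$.*

*(d) Let $K$ be a circuit of the spaces $V_S$ whose members have diameter greater than $2\sigma$. If $S$ is a member, $Q\subseteq T_S$ and $|Q|\ge a/2$, then the spaces of the members, restricted to $Q$, span at least $\tau+\sigma$ dimensions.*

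*Proof.* (a) By (R1), $\Phi[R_S,T_S\cup D]$ has rank $a$. A kernel vector with $2\tau$ zeros on $T_S$ is supported on $a-\tau$ columns including $D$, and these columns are independent by (R1).

(b) We prove a stronger statement. Let $S'\in\mathcal N(S)$, and choose $j\le\sigma$ functionals from among the coordinates in $T_{S'}$ and the rows of $\Phi$ in $R_S\setminus R_{S'}$. Their common kernel in $\widetilde V_{S'}$ is the kernel of a submatrix with $\tau-j\ge\sigma$ more columns than rows. By (R1) it has dimension $\tau-j$, so the functionals are independent on $\widetilde V_{S'}$. Taking $S'=S$ gives (b).

For $S\in\mathcal X\subseteq\mathcal N(S)$, define the excess
$$\operatorname{ex}(\mathcal X)=\Big|\bigcup_{S'\in\mathcal X}T_{S'}\Big|-\Big|\bigcap_{S'\in\mathcal X}R_{S'}\Big|.$$
Build $\mathcal X$ one member at a time, starting from $S$. Adding $S'$ raises the excess by some $j\le d(S,S')$. The $j$ new coordinates and lost rows vanish on all earlier spaces. So the dimension of the sum rises by at least $\min\{j,\sigma\}$, and
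$$\dim\sum_{S'\in\mathcal X}\widetilde V_{S'}\ge\tau+\min\{\operatorname{ex}(\mathcal X),\sigma\}.\tag{3}$$

(c) Suppose that $v\in\widetilde V_S$ and $v'\in\widetilde V_{S'}$ agree on $Q$. They are dependent by (R2), and hence equal by (a). Thus restriction to $Q$ is injective on $\widetilde V_S+\widetilde V_{S'}$. Apply (3), noting that $\operatorname{ex}(\{S,S'\})=d(S,S')$.

(d) Suppose that the dimension is less than $\tau+\sigma$. Let $\mathcal X$ consist of the members $S'$ of $K$ with $|T_{S'}\cap Q|\ge3\tau$. By (c), they all satisfy $d(S,S')<\sigma$. Let $Q'$ be the part of $Q$ covered by the other members.

We claim that $|Q'|<\sigma$. Otherwise some of those other members together cover between $\sigma$ and $\sigma+3\tau$ positions of $Q$. Applying (b) to one of them at a time shows that their restrictions span at least $\sigma$ dimensions. Every vector of that span has at least $2\tau$ zeros on $Q$. By (a), the span meets the $\tau$-dimensional space $V_S|_Q$ trivially, a contradiction.

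Next let $S\in\mathcal X'\subseteq\mathcal X$ with $\operatorname{ex}(\mathcal X')\le2\sigma$. A vector in $\sum_{S'\in\mathcal X'}\widetilde V_{S'}$ is annihilated by the common rows, of which there are at least $a-2\sigma$. If it vanishes on $Q\setminus Q'$, it is supported on at most $a/2+5\sigma$ columns including $D$, and so is zero by (R1). Thus restriction to $Q\setminus Q'$ is injective on this sum.

If $\operatorname{ex}(\mathcal X)\ge\sigma$, we can choose $\mathcal X'$ with excess between $\sigma$ and $2\sigma$. Then (3) contradicts our assumption. So injectivity holds for $\mathcal X$ itself. The part of the linear relation of $K$ that comes from $\mathcal X$ vanishes on $Q\setminus Q'$, and is therefore zero. By the minimality of $K$, all its members lie in $\mathcal X$. Their diameter is then less than $2\sigma$, a contradiction. ∎

### D. Interaction Between the Blocks

By Lemma 10(a), $\widetilde V_S$ is the graph of a linear map $g_S:V_S\to\mathbb F_q^D$. The matrix $Y[R_S,T_S]$ is singular exactly when $Xw=g_S(w)$ for some nonzero $w\in V_S$. We are therefore in the setting of Subsection B.

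**Lemma 11.** *For every regular $\Phi$, we have $z_\Phi(\mathcal F)\ge e^{-o(1)b}\prod_{\mathcal B}z_\Phi(\mathcal B)$.*

*Proof.* **Step 1: a signed product measure.** Let $I_{\mathcal B}$ be a set of elements belonging to one block $\mathcal B$. Give it weight $(-q^{-\tau})^{|I_{\mathcal B}|}/z_\Phi(\mathcal B)$ if no circuit within $\mathcal B$ obstructs it, and weight zero otherwise. By Lemma 6 these weights sum to 1. Let $\nu$ be the product of these signed measures.

Call a circuit *crossing* if its members do not lie in one block. Lemma 6 for the whole family gives
$$\frac{z_\Phi(\mathcal F)}{\prod_{\mathcal B}z_\Phi(\mathcal B)}=\nu(\text{no crossing circuit obstructs }I).\tag{4}$$
For large $q$ we have $z_\Phi(\mathcal B)\ge e^{-2|\mathcal B|}$. Hence, by (2), a function $\varphi(I)$ depending only on blocks with $s$ members in total satisfies
$$|\nu(\varphi)|\le e^{3s}\,\mathbb E_*|\varphi|.\tag{5}$$

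**Step 2: expansion into atoms.** A crossing circuit is *short* if its members have diameter at most $2\sigma$, and *long* otherwise.

A *short atom* is a pair $\gamma=(S,t)$, with center $S\in\mathcal F$ and an integer $t_0<t\le2\sigma$. It is *active* if some obstructing crossing circuit with member $S$ has diameter $t$. Put $\varphi_\gamma=-1$ if $t$ is the least value for which $(S,t)$ is active, and $\varphi_\gamma=0$ otherwise. This function depends only on the elements belonging to $\operatorname{Ball}(S,t)$. Moreover,
$$\mathbf 1[\text{no short circuit obstructs }I]=\prod_S\Big(1+\sum_t\varphi_{(S,t)}\Big).$$

For $\mathcal Y\subseteq\mathcal F$, let $u(\mathcal Y)$ indicate that no long circuit with all its members in $\mathcal Y$ obstructs $I$. Put
$$\varphi_{\mathcal Y}=\sum_{\mathcal Y'\subseteq\mathcal Y}(-1)^{|\mathcal Y\setminus\mathcal Y'|}u(\mathcal Y'),\qquad\text{so that}\qquad u(\mathcal F)=\sum_{\mathcal Y}\varphi_{\mathcal Y}.$$
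The members of a circuit are connected in the overlap graph. Hence $\varphi_{\mathcal Y}$ factors over the components of $\mathcal Y$.

A *long atom* is a nonempty connected family $\mathcal Y$. It is *active* if each of its members belongs to an obstructing long circuit within $\mathcal Y$. We have $|\varphi_{\mathcal Y}|\le2^{|\mathcal Y|}$. If $\mathcal Y$ is not active, then $\varphi_{\mathcal Y}=0$, because adding or removing an uncovered member cancels the terms in pairs.

The *footprint* $F_\gamma$ of an atom is a subset of $\mathcal U=\mathcal F\cup\bigcup_ST_S$, defined as follows.

- For a short atom $(S,t)$, it is the union of the blocks meeting $\operatorname{Ball}(S,t)$. It lies in $\operatorname{Ball}(S,3t)$.
- For a long atom $\mathcal Y$, it is the union of the blocks meeting $\mathcal Y$, together with the positions in $\bigcup_{S\in\mathcal Y}T_S$.

Give each member mass $1$ and each position mass $1/a$, and write $\|\cdot\|$ for total mass. Then $\|\mathcal U\|\le2m$.

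Call a set $\Gamma$ of atoms *admissible* if its short atoms have distinct centers and the footprints of its long atoms share no position. The indicator in (4) equals $\sum_{\Gamma\text{ admissible}}\prod_{\gamma\in\Gamma}\varphi_\gamma$. Join two atoms when their footprints meet. Both admissibility and integration against $\nu$ factor over the resulting components. So (4) equals $\Xi(\mathcal U)$, where
$$\Xi(\mathcal V)=\sum_{\{F_1,\dots,F_j\}}\prod_iw(F_i),\qquad w(F)=\nu\Big(\sum_\Gamma\prod_{\gamma\in\Gamma}\varphi_\gamma\Big).$$
The first sum runs over collections of disjoint nonempty subsets of $\mathcal V$. The second runs over connected admissible sets $\Gamma$ whose footprints have union $F$.

**Step 3: counting atoms.** For each long atom $\mathcal Y$, fix a maximal sequence $S_1,\dots,S_r\in\mathcal Y$ in which each $T_{S_i}$ has at least $3a/4$ positions outside the earlier ones. Call it the *skeleton*. Every member of $\mathcal Y$ has more than $a/4$ positions in $\bigcup_iT_{S_i}$. By (ii), every member of $F_{\mathcal Y}$ has at least $a/5$ positions there. By (i), at most $5Lra$ members of $\mathcal F$ have this property.

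Define the *size* $s(\gamma)$ to be $ra$ for a long atom and $t$ for a short atom $(S,t)$. Define the enlarged footprint $\widehat F_\gamma$ to be $F_\gamma$ in the first case and $\operatorname{Ball}(S,5t)$ in the second. Then, for every $v\in\mathcal U$,
$$\|\widehat F_\gamma\|\le Cs(\gamma),\qquad\#\{\gamma:s(\gamma)=s,\ v\in\widehat F_\gamma\}\le C^s.\tag{6}$$
For short atoms this follows from (iii). For long atoms, the first bound was just shown. For the second, the skeleton is connected in the third power of the overlap graph, which has degree at most $Ca^6$. It also contains one of at most $Ca^3$ members determined by $v$. There are thus at most $(Ca)^{Cr}$ skeletons, and each allows at most $2^{5Lra}$ families $\mathcal Y$.

**Step 4: active atoms are rare.** We claim that
$$\mathbb P_*(\gamma\text{ is active})\le(Cq^{-c})^{s(\gamma)}.\tag{7}$$

Let a circuit $K$ make $(S,t)$ active, and let $S_0$ be the member to which $\min K$ belongs. A combination of the elements of $K\setminus\{\min K\}\subseteq I$, with nonzero coefficients, lies in $V_{S_0}$. Some member of $K$ has distance at least $t/2$ from $S_0$. By Lemma 10(c), its space has dimension at least $t/2$ modulo $V_{S_0}$. Apply Lemma 7 within $\operatorname{Ball}(S,t)$ and sum over $S_0$. The probability is at most $Lt\,e^{Lt}q^{-t/2}$.

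Now let a long atom $\mathcal Y$, with a skeleton of length $r$, be active. Select obstructing long circuits within $\mathcal Y$ as follows. Let $T^*$ be the union of the sets $T_S$, and $V^*$ the sum of the spaces $V_S$, over the members of the circuits selected so far. While some $S\in\mathcal Y$ has $|T_S\setminus T^*|\ge a/2$, select a circuit with member $S$.

The previous space $V^*$ vanishes on $T_S\setminus T^*$. By Lemma 10(d), each selection therefore raises $\dim V^*$ by at least $\tau+\sigma=3\tau/2$. Let $K_1,\dots,K_j$ be the selected circuits, and let $W$ be the sum of the spaces to which their least elements belong. Then
$$\dim W\le j\tau\le\tfrac23\dim V^*.$$

At the end, each skeleton member has more than $a/4$ positions in $T^*$ that lie in no earlier skeleton member. So $|T^*|\ge ra/4$. Applying Lemma 10(b) to one member at a time gives $\dim V^*\ge\sigma|T^*|/a$. Consequently $\dim(V^*/W)\ge\sigma r/12$.

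Each $K_i$ gives a combination of $K_i\setminus\{\min K_i\}$ that lies in $W$. Add these combinations with independent uniform multipliers. Each element involved keeps a nonzero coefficient with probability $1-1/q\ge1/2$. Choose a basis of $V^*/W$ from the spaces of these elements. For some choice of multipliers, the spaces of the surviving elements contain at least half of this basis.

Thus the event of Lemma 7 occurs within $\mathcal Y$, with dimension at least $\sigma r/24$. There are at most $2^{|\mathcal Y|}$ choices of $W$. The probability is therefore at most $(2e)^{5Lra}q^{-\sigma r/24}$, and (7) follows.

**Step 5: bounding the weights.** Suppose that $F$ contains $s$ members of $\mathcal F$. For fixed $I$, a nonzero term in the definition of $w(F)$ is determined by the centers of its short atoms and the union of its long atoms. There are at most $4^s$ such terms, each of absolute value at most $2^s$. By (5),
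$$|w(F)|\le C^{\|F\|}\,\mathbb P_*(\text{some connected admissible }\Gamma\text{ with footprint }F\text{ has all atoms active}).$$

Given such a $\Gamma$, go through its short atoms in order of decreasing $t$. Keep $(S,t)$ if $\operatorname{Ball}(S,t)$ is disjoint from the balls already kept. Keep all long atoms, and call the resulting set $\Gamma^*$. The footprint of each discarded atom lies in the enlarged footprint of a kept atom. Hence $\Gamma^*$ is connected through enlarged footprints, and these cover $F$.

The kept short atoms are active independently of one another, and so are the long atoms. The probability that all atoms of $\Gamma^*$ are active is at most the smaller of the two resulting products. It is therefore at most $\prod_{\gamma\in\Gamma^*}\mathbb P_*(\gamma\text{ is active})^{1/2}$.

The set $\Gamma^*$ determines the positions in $F$. It leaves at most $\prod_\gamma2^{\|\widehat F_\gamma\|}$ choices for the members in $F$. By (6) and (7), there is $\rho=o(1)$ such that
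$$\sum_{F\ni v}|w(F)|e^{\|F\|}\le\sum_{\gamma:\,v\in\widehat F_\gamma}\Theta(\gamma),\qquad\Theta(\gamma)=\sum_{\Gamma^*\ni\gamma}\ \prod_{\gamma'\in\Gamma^*}\rho^{s(\gamma')}.\tag{8}$$
The last sum runs over all sets of atoms connected through enlarged footprints.

Every atom has size at least $\max\{1,\Delta/(2L)\}$. An atom whose enlarged footprint contains a position has size at least $a$. Summing a geometric series with (6) therefore gives
$$\sum_{\gamma:\,v\in\widehat F_\gamma}\rho^{s(\gamma)}e^{\|\widehat F_\gamma\|}\le\frac\delta2\|v\|,\qquad\text{where }\delta=\frac{o(1)}\Delta\le1.\tag{9}$$

We claim that $\Theta(\gamma)\le\rho^{s(\gamma)}e^{\|\widehat F_\gamma\|}$. Let $\Theta_j$ be the sum restricted to sets of at most $j$ atoms, with $\Theta_0=0$. Removing $\gamma$ from such a set leaves components that each contain a neighbor of $\gamma$. Hence
$$\Theta_j(\gamma)\le\rho^{s(\gamma)}\exp\Big(\sum_{v\in\widehat F_\gamma}\ \sum_{\gamma':\,v\in\widehat F_{\gamma'}}\Theta_{j-1}(\gamma')\Big),$$
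and the claim follows from (9) by induction on $j$. With (8) we obtain
$$\sum_{F\ni v}|w(F)|e^{\|F\|}\le\frac\delta2\|v\|.\tag{10}$$

**Step 6: positivity.** We show by induction on $|\mathcal V|$ that
$$\Xi(\mathcal V)\ge e^{-\delta\|v\|}\,\Xi(\mathcal V\setminus\{v\})>0\qquad(v\in\mathcal V\subseteq\mathcal U).$$
We have $\Xi(\emptyset)=1$ and
$$\Xi(\mathcal V)=\Xi(\mathcal V\setminus\{v\})+\sum_{v\in F\subseteq\mathcal V}w(F)\,\Xi(\mathcal V\setminus F).$$
By induction, $0<\Xi(\mathcal V\setminus F)\le e^{\|F\|}\Xi(\mathcal V\setminus\{v\})$. By (10), the ratio $\Xi(\mathcal V)/\Xi(\mathcal V\setminus\{v\})$ is then at least $1-\delta\|v\|/2\ge e^{-\delta\|v\|}$, as required.

Thus $\Xi(\mathcal U)\ge e^{-2\delta m}$. Since $m\le\Delta b$, this is at least $e^{-o(1)b}$. ∎

*Proof of Theorem 4.* The case $a<200$ was settled in Subsection C. Otherwise, average Lemma 11 over the regular matrices $\Phi$, using (R3) and Lemma 9. This gives $z(\mathcal F)\ge e^{-o(1)b}\prod_{\mathcal B}z(\mathcal B)$. By Lemma 8,
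$$Z(\mathcal F)\ge e^{-o(1)b}\prod_{\mathcal B}Z(\mathcal B).$$
The term $o(1)$ is at most $\eta$ once $q$ is large in terms of $L$ and $\eta$. ∎

## V. Conclusion

Every Cayley network has an ORDSS, for all $\alpha$ and all $M\le n\alpha$, over every finite field larger than an absolute constant. The MDS and greedy constructions need fields that grow with the parameters, while the binary constructions of [6], [7] concern cyclic intervals.

Those binary constructions remain stronger on the ring, since they are explicit and our constant is very large. It is open whether $\mathbb F_2$ suffices for all translates in all finite groups, and whether the codes of Theorem 2 can be found in polynomial time. Vertex-transitive networks with arbitrary $M$, and the minimum repair bandwidth on Cayley networks, are also not settled here.
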